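# One dual-port grid-forming converter with voltage droop locally stabilizes any number of undamped machines in a lossless ac subgrid at generic voltage setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid ac/dc power systems in which dual-port grid-forming (GFM) converters operate alongside synchronous machines that have no damping. Known stability conditions restrict the topology, because the linearized dynamics can have oscillatory modes that no converter can control. We show that the nonlinear power flow removes this obstruction. Consider classical machines, lossless ac lines, dissipative dc subgrids, consistent droop gains, and at least one stabilizing device. Let each ac subgrid contain one converter with voltage droop that is adjacent to its undamped machines. Adjacency is automatic after Kron reduction if every device lies behind its own reactance. Then, for any number of machines and all inertias and susceptances, an operating point outside an algebraic exceptional set is locally asymptotically stable if and only if it is a strict local minimum of the potential energy. Convergence is at least algebraic in time. Only finitely many voltages are exceptional on any analytic branch along which that converter's voltage ranges over a half-line and the other magnitudes are fixed. Exact solutions show that exceptional points cannot be avoided and that convergence need not be exponential or global.

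## I. Introduction

As converter-interfaced generation and dc transmission displace thermal plants, more of the machines that stay connected no longer regulate frequency. Synchronous condensers and flywheels are typical, and they are often installed as several identical units at one substation. This raises the question of whether converters can stabilize such machines using only local measurements.

Subotić and Groß [1] introduced dual-port GFM control as a single strategy for all converters in a hybrid ac/dc system. Their stability theorem concerns a linear model and deliberately does not rely on parasitic machine losses. It requires a node removal algorithm to succeed on each ac subgrid, and their three-machine example shows that connectedness alone is insufficient in that model.

This restriction is severe. If each device is attached to a connected transmission network through its own reactance, the Kron-reduced graph is complete [2]. On a complete graph with two or more undamped machines, the algorithm of [1] cannot remove any node.

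Related results fall into two groups. The first admits undamped machines and examines the linearization. Koerts et al. [3] characterize parameter-independent stability by a graph coloring, and Gholami and Sun [4] characterize hyperbolicity by an observability condition. Neither yields stability when an undamped linear mode is present. The second group admits arbitrary topologies but needs damping at every bus. It includes the criteria of [5], the hybrid ac/dc conditions of Saba and Groß [6], which use damper windings, and energy function results for droop control [7], [8]. To our knowledge, no published result covers arbitrarily many undamped machines with arbitrary inertias and mutual couplings.

We make two contributions. First, we prove that, for lossless ac networks, one converter with voltage droop per Kron-reduced subgrid can replace the topological condition of [1]. Outside an exceptional set of operating points, local asymptotic stability reduces to a static condition. *No genericity is required of the machines or the network.* Exact symmetries and resonances are allowed, and only the operating point must avoid the zeros of a polynomial. Second, we construct exact solutions that show which restrictions cannot be removed.

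The proof does not expand in the oscillation amplitude. Instead, it treats the oscillations invisible to the converter as a complex algebraic set and lets the converter voltage tend to infinity. In this limit the machines become independent pendula. Their singularities in complex time cannot cancel, because all inertias have the same sign. Semicontinuity of dimension carries the conclusion back to finite voltages.

The use of higher derivatives of a dissipative output goes back to Jurdjevic and Quinn [9]. That nonlinear couplings can restore controllability of oscillator networks is a theme of [10]. Moeckel [11] studied a constant observable through the algebraic set defined by its derivatives in work on Saari's conjecture.

Sections II–IV present the model, Sec. V contains the main result, and Sec. VI gives the exact solutions. The propositions are proved in the Appendix.

### Notation

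We write $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. A star marks values at the operating point. An algebraic set is the common zero set of a family of polynomials. Variables restricted to $\mathbb C\setminus\{0\}$ may appear with negative powers.

## II. Power system model

We use the devices of [1] and retain the nonlinear ac power flow.

### A. Hybrid ac/dc network topology

The network is a connected graph with machine nodes $\mathcal N_{\rm ac}$, converter nodes $\mathcal N_{\rm c}$, and dc buses $\mathcal N_{\rm dc}$. The ac edges partition $\mathcal N_{\rm ac}\cup\mathcal N_{\rm c}$ into connected *ac subgrids*. The dc edges partition $\mathcal N_{\rm dc}\cup\mathcal N_{\rm c}$ into connected *dc subgrids*. A subgrid may consist of one node, so each converter belongs to exactly one subgrid of each kind.

### B. Network power flow

Each machine and converter has a voltage angle $\theta_l$ and magnitude $E_l>0$. Let $b_{lk}=b_{kl}$ be positive on ac edges and zero otherwise. The injections are

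$$
P_{{\rm ac},l}=\sum_k b_{lk}E_lE_k\sin(\theta_l-\theta_k),\qquad
Q_l=\sum_k b_{lk}\big(E_l^2-E_lE_k\cos(\theta_l-\theta_k)\big).\tag{1}
$$

An *operating point* is any pair $(\theta^\star,E^\star)$ with positive magnitudes. Scheduled generation and constant loads at the nodes supply the resulting injections. We write $\Delta_l=P_{{\rm ac},l}-P^\star_{{\rm ac},l}$ and set $\Delta_l=0$ at dc buses.

Each converter and dc bus has a dc voltage deviation $v_l$. The deviation of the power drawn there by dc lines and dc loads is $f_l(v)$. This is an analytic function of the voltages in the same dc subgrid, with $f_l(0)=0$.

### C. Device models

A machine has constant magnitude $E_l=E_l^\star$ and obeys

$$
\dot\theta_l=\omega_l,\qquad M_l\dot\omega_l=-D_l\omega_l+P_l-\Delta_l,\tag{2}
$$

with $M_l>0$ and $D_l\ge0$. At converters and dc buses,

$$
C_l(v_l)\dot v_l=-f_l(v)+P_l-\Delta_l,\tag{3}
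$$

where $C_l$ is analytic and positive. Nodes in a set $\mathcal N_{\rm g}$ have a responsive power source

$$
T_l\dot P_l=-P_l-k_{{\rm g},l}\,\omega_l\quad\text{or}\quad T_l\dot P_l=-P_l-k_{{\rm g},l}\,v_l,\tag{4}
$$

with $T_l,k_{{\rm g},l}>0$. The first form applies to machines and the second to dc sources. At all other nodes $P_l=0$.

The set of *undamped machines* is $\mathcal U=\{l\in\mathcal N_{\rm ac}\setminus\mathcal N_{\rm g}:D_l=0\}$. These machines have constant mechanical power and no dissipation of any kind.

## III. Dual-port GFM control with voltage droop

Every converter uses the control of [1],

$$
\dot\theta_l=-m_{p,l}\Delta_l+k_{\theta,l}v_l,\qquad m_{p,l},k_{\theta,l}>0.\tag{5}
$$

Converters in a subset $\mathcal N_q\subseteq\mathcal N_{\rm c}$ also use the voltage droop

$$
\tau_l\dot E_l=q_l(E_l)-Q_l,\tag{6}
$$

where $\tau_l>0$ and the characteristic $q_l$ is analytic with $q_l(E_l^\star)=Q_l^\star$. The other converters keep $E_l=E_l^\star$.

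Standard filtered reactive power droop corresponds to $q_l(E)=(E_l^{\rm set}-E)/m_{q,l}$. Reactive power droop is already used in the simulations of [1], although it plays no role in the analysis there.

## IV. Overall power system model

The overall system is (1)–(6). Its state $x$ collects $\omega$, $v$, $P$, the deviations $E_l-E_l^\star$ for $l\in\mathcal N_q$, and $\theta-\theta^\star$ modulo a common rotation of each ac subgrid. The operating point is the equilibrium $x=0$.

The potential energy is

$$
U=\sum_{\{l,k\}}\frac{b_{lk}}2\big(E_l^2+E_k^2-2E_lE_k\cos(\theta_l-\theta_k)\big)-\sum_lP^\star_{{\rm ac},l}\theta_l-\sum_{l\in\mathcal N_q}\int_{E_l^\star}^{E_l}\frac{q_l(e)}e\,de.
$$

It is invariant under these rotations, since the active injections in each ac subgrid sum to zero. Moreover, $\partial U/\partial\theta_l=\Delta_l$ and, for $l\in\mathcal N_q$, $\partial U/\partial E_l=(Q_l-q_l)/E_l$.

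We call the operating point *statically stable* if it is a strict local minimum of $U$ modulo rotations. For standard droop this holds whenever $|\theta_l^\star-\theta_k^\star|<\pi/2$ on all ac edges and the gains $m_{q,l}>0$ are small enough. Indeed, the angle block of the Hessian is then positive definite modulo rotations, and the magnitude block contains the large diagonal terms $1/(m_{q,l}E_l^\star)$.

## V. Stability analysis

We begin by showing that linearization cannot decide stability and that voltage droop is needed.

**Example 1 (Identical machines).** Let machines $1,2\in\mathcal U$ have equal inertias, magnitudes and operating angles, and let $b_{1k}=b_{2k}$ for $k\ne1,2$. In the linearization, $\delta=\theta_1-\theta_2$ satisfies

$$
M_1\ddot\delta=-\Big(2b_{12}E_1^{\star2}+\sum_{k\ne1,2}b_{1k}E^\star_1E^\star_k\cos(\theta_1^\star-\theta_k^\star)\Big)\delta.
$$

No converter input enters this equation, and it has no damping. Hence no setpoint and no smooth converter feedback makes the operating point exponentially stable.

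Now suppose that $\theta^\star=0$ and that neither machine has a neighbor in $\mathcal N_q$. Then the nonlinear system has arbitrarily small periodic solutions with $\theta_1=-\theta_2$ and all other nodes at rest. The active powers of the two machines cancel at every other node.

### A. Stability conditions

The following condition is taken from [1].

**Condition 1 (Consistent droop).** The converters of each dc subgrid have a common gain $k_\theta$.

We set $\kappa_l$ equal to this gain at all nodes of that dc subgrid, and $\kappa_l=1$ at machines. Throughout, the system contains at least one converter.

**Assumption 1 (Dissipative dc subgrids).** In each dc subgrid, $\sum_lv_lf_l(v)\ge0$ for small $v$. Equality implies that all $v_l$ in the subgrid coincide and all its $f_l(v)$ vanish.

This covers the linear dc model of [1] and every $f$ whose Jacobian has positive definite symmetric part. It also covers the exact flow $f_l=(v^\star+v_l)\sum_kg_{lk}(v_l-v_k)$ at a uniform nominal voltage $v^\star$. In that case the sum equals $\sum_{\{l,k\}}g_{lk}(v^\star+v_l+v_k)(v_l-v_k)^2$.

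**Assumption 2 (One stabilizing device).** Either $\mathcal N_{\rm g}\neq\emptyset$, or some $D_l>0$, or equality in Assumption 1 forces $v=0$ in some dc subgrid.

The next assumption replaces the node removal algorithm.

**Assumption 3 (One regulating converter).** Each ac subgrid with undamped machines contains a converter in $\mathcal N_q$ that is adjacent to all of them.

In a complete Kron-reduced graph, any converter with voltage droop qualifies. Within a given subgrid we label this converter $0$ and measure angles from $\theta_0$.

**Definition 1 (Hidden motion).** A *hidden motion* of such a subgrid consists of constant magnitudes $E_l$, constant angles at the nodes outside $\mathcal U$, and a solution of $M_j\ddot\theta_j=-\Delta_j$ for its undamped machines, along which $P_{{\rm ac},0}$ and $Q_0$ are constant.

The constants need not equal their values at the operating point.

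### B. Asymptotic stability of hybrid ac/dc power systems

Combining the energy functions of [1] and [7], [8], we define

$$
V=U-U^\star+\sum_{l\in\mathcal N_{\rm ac}}\frac{M_l\omega_l^2}2+\sum_{l\in\mathcal N_{\rm c}\cup\mathcal N_{\rm dc}}\kappa_l\int_0^{v_l}uC_l(u)\,du+\sum_{l\in\mathcal N_{\rm g}}\frac{\kappa_lT_lP_l^2}{2k_{{\rm g},l}}.
$$

**Proposition 1 (LaSalle function).** *Let Condition 1 and Assumptions 1–3 hold. Then $\dot V\le0$ in a neighborhood of the origin. Suppose a trajectory stays in this neighborhood for $t\ge0$ and keeps $V$ constant. Then $v=0$, $P=0$, all magnitudes are constant, and all angles outside $\mathcal U$ are constant. In each subgrid with undamped machines, the trajectory is a hidden motion.*

The central step is to exclude small hidden oscillations.

**Proposition 2 (Absence of hidden oscillations).** *Consider an ac subgrid with undamped machines and a regulating converter $0$, with arbitrary susceptances and inertias. There is a real polynomial $\Phi$ in $(\cos\theta^\star,\sin\theta^\star,E^\star)$, determined by these data alone, with the following properties.*

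1. *If $\Phi\ne0$ at the operating point, every hidden motion for which $\theta-\theta^\star$, $\dot\theta$ and $E-E^\star$ stay sufficiently small is constant.*
2. *For any fixed positive magnitudes $E_l^\star$, $l\ne0$, there is $\bar\lambda$ such that $\Phi\ne0$ for all $\theta^\star$ and all $E_0^\star>\bar\lambda$.*

We call an operating point of the subgrid *exceptional* if $\Phi=0$. Subgrids without undamped machines have no exceptional points. The exceptional set does not depend on the control gains, the droop characteristics, or the dc network.

**Theorem 1 (One regulating converter suffices).** *Let Condition 1 and Assumptions 1–3 hold, with any number of undamped machines and arbitrary inertias and susceptances.*

1. *Suppose no ac subgrid is at an exceptional point. Then the origin of (1)–(6) is locally asymptotically stable if and only if the operating point is statically stable. In that case there are $K,\beta>0$ such that $\|x(t)\|\le K(1+t)^{-\beta}$ for all sufficiently small $x(0)$.*
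2. *In one ac subgrid, fix $E_l^\star$ for $l\ne0$, let $E_0^\star=\lambda$, and let $\theta^\star(\lambda)$ be analytic on $[\lambda_0,\infty)$ with $\lambda_0>0$. Then only finitely many $\lambda\ge\lambda_0$ are exceptional.*

*Proof.* We use two inequalities of Łojasiewicz [12, Sec. 6] for a real analytic function $F$ with $F(0)=0$. Near the origin, $\|\nabla F\|\ge c|F|^\nu$ for some $c>0$ and $\nu\in(0,1)$. If the zero is isolated, then also $|F(x)|\ge c\|x\|^N$ for some $c,N>0$.

By Propositions 1 and 2, any trajectory that stays near the origin and keeps $V$ constant is an equilibrium with $\omega=0$, $v=0$ and $P=0$. By (2), (5) and (6), it is a critical point of $V$.

Suppose the operating point is statically stable. Then $V$ is locally positive definite, and the first inequality shows that the origin is its only nearby critical point. LaSalle's invariance principle [13, Thm. 4.4] gives asymptotic stability.

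Conversely, suppose the origin is asymptotically stable. Then $V(x(0))\ge\lim_{t\to\infty}V(x(t))=0$ for small $x(0)$. If $V(x(0))=0$, then $V$ is constant along the trajectory. The trajectory is therefore an equilibrium, and so $x(0)=0$. Thus $V$ is locally positive definite, which implies static stability.

For the rate, let $\varphi_t$ be the flow and put $W(x)=V(x)-V(\varphi_1(x))\ge0$. This function is analytic. If $W(x)=0$, the analytic function $t\mapsto V(\varphi_t(x))$ is constant on $[0,1]$ and hence for all $t\ge0$, so $x=0$. The second inequality gives $V,W\ge c\|x\|^N$ near the origin, and we may take $N>2$.

Put $a=N/2-1$ and $V_n=V(x(n))$. Since $V=O(\|x\|^2)$, we have $V_{n+1}\le V_n-c'V_n^{1+a}$ for some $c'>0$. For $x(0)\neq0$ this gives $V_{n+1}^{-a}\ge V_n^{-a}+ac'$, and hence $V_n\le(ac'n)^{-1/a}$. The rate follows with $\beta=1/(aN)$.

For part 2, $\Phi$ is analytic in $\lambda$ along the branch and nonzero for $\lambda>\bar\lambda$. Its zeros are therefore isolated and lie in a compact interval. ∎

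Large voltages serve only as a device in the proof. Part 2 applies equally to voltages near the nominal value. The following corollary supplies suitable branches.

**Corollary 1 (Loaded operating points).** *Under the hypotheses of Theorem 1, fix an ac subgrid, its magnitudes $E_l^\star$ for $l\ne0$, and $\lambda_0>0$. Each of the following defines a branch for $E_0^\star=\lambda\ge\lambda_0$ with finitely many exceptional points.*

1. *All angles are held at arbitrary values. This includes no load.*
2. *Start from any operating point whose angles lie in a closed interval $J$ shorter than $\pi/2$. Choose a proper subset $\mathcal Z$ of the nodes, all with zero active injection, such as the condensers. Keep these injections at zero, with angles in $J$, and hold the other angles.*
3. *All active injections are held, sum to zero, and satisfy $\|P_{\rm ac}^\star\|<\ell/\sqrt2$. Here $\ell$ is the second smallest eigenvalue of the Laplacian with weights $b_{lk}E_l^\star E_k^\star$ at $\lambda=\lambda_0$. The branch is the power flow solution with $\sum_l\theta_l=0$ and $\|\theta\|<\pi/(2\sqrt2)$.*

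*Proof.* It suffices to show that each branch exists and is analytic. Case 1 is immediate.

In case 2, the Hessian of the line energy with respect to $\theta_{\mathcal Z}$ is positive definite on $J^{\mathcal Z}$. Also $P_{{\rm ac},l}\ge0$ when $\theta_l$ is at the upper end of $J$, and $P_{{\rm ac},l}\le0$ at the lower end. The unique minimizer on $J^{\mathcal Z}$ is therefore the unique critical point there.

In case 3, consider $U$ as a function of the angles on the stated ball. Angle differences are at most $\pi/2$, and the Laplacian eigenvalues are nondecreasing in $\lambda$. On the boundary,

$$
\theta^{\mathsf T}\nabla_\theta U\ge\tfrac2\pi\ell\|\theta\|^2-\|P^\star_{\rm ac}\|\|\theta\|>0.
$$

The minimizer is therefore interior. It is the unique critical point, since the Hessian is positive definite in the interior.

In both cases the implicit function theorem gives analyticity in $\lambda$. ∎

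For example, suppose converter $0$ is the only one with voltage droop in its subgrid and uses the standard characteristic. Branch 3 is then traced by changing the single setpoint $E_0^{\rm set}=\lambda+m_{q,0}Q_0^\star(\lambda)$, and only finitely many setpoints are exceptional. For the machines of Example 1, the linearization fails to be asymptotically stable at every one of these setpoints.

Assumption 3 is also easy to maintain under contingencies. If every device lies behind its own reactance, $\mu+1$ converters with voltage droop per subgrid preserve it after the loss of any $\mu$ devices and any line outages that do not split a subgrid.

## VI. Case study

Two exact families of solutions mark the limits of Theorem 1. Both use one converter, equipped with a responsive dc source. All machine magnitudes and inertias equal one, and $E_0^\star=1$.

### A. No local control removes every exceptional point

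Join the converter and four governed machines $a,b,c,d$ by the path $0,a,b,c,d$ with unit susceptances. Let their operating angles be $0,0,\pi/3,2\pi/3,\pi$. Attach condensers $1,2$ to $a$ with susceptance $1$ and angle $0$. Attach condensers $3,4$ to $d$ with susceptance $1+2\gamma$ and angle $\pi$. Finally, join each condenser to the converter with susceptance $\gamma>0$.

For $\gamma=0$ the angle Hessian is the Laplacian of a tree with positive weights. Hence the operating point is statically stable for small $\gamma$ and $m_{q,0}$. However, every solution of $\ddot\chi=-(1+\gamma)\sin\chi$ gives the solution

$$
(\theta_1,\theta_2,\theta_3,\theta_4)=(\chi,\,-\chi,\,\pi+\chi,\,\pi-\chi)
$$

with all other nodes at rest. The condenser powers cancel at $a$ and at $d$, and $\sum_{j=1}^4e^{\mathrm i\theta_j}=0$.

All terminal signals of the converter equal their steady-state values. Thus no control that uses only these signals, and has the operating point as an equilibrium, can make it asymptotically stable.

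### B. Hidden oscillations at no load

The preceding example has large angle differences. Exceptional points also occur with a flat voltage profile.

Take eight condensers in four pairs. Join condensers in different pairs with susceptance $1/2$, and join each condenser to the converter with susceptance $2\sqrt2$. Let $\theta^\star=0$. We seek solutions with $\theta_0=0$, constant $E_0=E$, and angles $\pm\chi_i$ in pair $i$. With $r=\sqrt2E$ and $\sigma=\sum_{i=1}^4\cos\chi_i$, we have

$$
\ddot\chi_i=-(2r+\sigma-\cos\chi_i)\sin\chi_i,\qquad P_{{\rm ac},0}=0,\qquad Q_0=2\sqrt2E(8E-2\sigma).\tag{7}
$$

Define

$$
s=r^2-1+r\sqrt{r^2-1},\qquad S=2r(1+s).
$$

Then $s^2=(r^2-1)(1+2s)$, and consequently

$$
(r\pm1)+\frac{s^2}{r\pm1}=S\mp2s.\tag{8}
$$

At $r=\sqrt2$ we have $s=r+1$ and $ds/dr>1$. For $E$ slightly below one, it follows that $s<r+1$, and (8) gives $S>4s$. The system

$$
\dot\xi=2s\sinh\psi,\qquad\dot\psi=-2s\sinh\xi
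$$

then has a periodic orbit on the curve $2s(\cosh\xi+\cosh\psi)=S$. Each of the four functions $y=se^{\pm\xi},se^{\pm\psi}$ satisfies

$$
\dot y^2=y^2\big[(S-y-s^2/y)^2-4s^2\big].
$$

By (8), the corresponding functions $u=y-r$ satisfy

$$
\dot u^2=(1-u^2)(u-u_+)(u_--u),\qquad u_\pm=\frac{s^2}{r\pm1}-r.
$$

They oscillate between the simple roots $u_+$ and $1$. Write them as $\cos\chi_i$, with $\chi_i$ changing sign whenever $u=1$. Then

$$
\dot\chi_i^2=(\cos\chi_i-u_+)(u_--\cos\chi_i).
$$

The sum $\sigma=S-4r=2r(s-1)$ is constant, and $(u_++u_-)/2=2rs=2r+\sigma$. Differentiating the last display therefore yields (7).

We have constructed periodic hidden motions with

$$
Q_0=\hat q(E):=16E^2\big(1+\sqrt2-s\big),
$$

whose amplitude tends to zero as $E\uparrow1$. Since $\hat q(1)=0$ and $\hat q'(1)<0$, the choice $q_0=\hat q$ is a decreasing droop characteristic. The flat operating point is then statically stable but not asymptotically stable.

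With standard droop, the same periodic solution exists for $E_0^{\rm set}=E+m_{q,0}\hat q(E)$. These setpoints include an open interval near one. By Corollary 1 and Theorem 1, the nearby no-load point is asymptotically stable for all but finitely many of them. It coexists with a sustained oscillation, so the conclusion of Theorem 1 cannot be made global.

## VII. Conclusion and outlook

For lossless ac networks, one dual-port GFM converter with voltage droop can replace the topological condition of [1], provided it is adjacent to the undamped machines and the operating point is not exceptional. This holds for any number of machines, with arbitrary inertias and couplings, including cases in which the linearization is not stabilizable.

The guarantee is qualitative. We give no lower bound on the region of attraction or on $\beta$, and algebraic decay does not replace damping design. Resistive ac lines, line dynamics, and loaded dc subgrids that violate Assumption 1 are not covered. It also remains open whether standard linear droop can fail at a statically stable exceptional point whose line angles are all below $\pi/2$.

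## Appendix

*Proof of Proposition 1.* Differentiate $V$ along (2)–(6). The terms $\Delta_l\omega_l$, $P_l\omega_l$ and $\kappa_lP_lv_l$ cancel. By Condition 1, so do the terms $\kappa_l\Delta_lv_l$. What remains is

$$
\dot V=-\sum_{\mathcal N_{\rm c}}m_{p,l}\Delta_l^2-\sum_{\mathcal N_{\rm ac}}D_l\omega_l^2-\sum_{\mathcal N_{\rm c}\cup\mathcal N_{\rm dc}}\kappa_lv_lf_l(v)-\sum_{\mathcal N_{\rm g}}\frac{\kappa_lP_l^2}{k_{{\rm g},l}}-\sum_{\mathcal N_q}\frac{(Q_l-q_l(E_l))^2}{\tau_lE_l}.
$$

By Assumption 1, this is nonpositive in a small bounded neighborhood of the origin.

Suppose $\dot V\equiv0$ along a trajectory in this neighborhood. Then $P=0$, $f(v)=0$, and $\Delta_l=0$ at every converter. Moreover, $v$ is uniform on each dc subgrid. By (3) it is constant, and by (5) each converter has the constant frequency $k_{\theta,l}v_l$.

By (4), $\omega_l=0$ or $v_l=0$ at each responsive source. Also $\omega_l=0$ wherever $D_l>0$. Thus every machine or converter outside $\mathcal U$ has constant frequency. Each ac subgrid contains such a node. Since angle differences are bounded, these frequencies agree within a subgrid.

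Across each converter, the ac frequency vanishes if and only if the dc voltage deviation does. By Assumption 2, one of these quantities vanishes in some subgrid. By connectedness, all of them vanish.

Finally, (6) shows that $E_l$ and $Q_l=q_l(E_l)$ are constant for $l\in\mathcal N_q$. In particular, $P_{{\rm ac},0}$ and $Q_0$ are constant. ∎

The proof of Proposition 2 rests on the following lemma.

**Lemma 1 (Independent pendula cannot hide).** *Let $M_j,\rho_j>0$ and $p_j\in\mathbb R$ for finitely many $j$. Let $\theta_j$ be holomorphic near $t=0$ and satisfy*

$$
M_j\ddot\theta_j=p_j-\rho_j\sin\theta_j.
$$

*If $\sum_j\rho_je^{\mathrm i\theta_j}$ and $\sum_j\rho_je^{-\mathrm i\theta_j}$ are constant, then every $\theta_j$ is constant.*

*Proof.* Put $\zeta_j=\rho_je^{\mathrm i\theta_j}$, $\eta_j=\rho_je^{-\mathrm i\theta_j}$ and $w_j=\mathrm i\dot\theta_j$. Then

$$
\dot\zeta_j=w_j\zeta_j,\qquad\dot\eta_j=-w_j\eta_j,\qquad2M_j\dot w_j=2\mathrm ip_j-\zeta_j+\eta_j.\tag{9}
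$$

Let $\mathcal H$ be the set of complex points with $\zeta_j\eta_j=\rho_j^2$ whose local solution of (9) keeps $\sum_j\zeta_j$ and $\sum_j\eta_j$ constant. By the identity theorem, every analytic continuation of the given solution stays in $\mathcal H$. Write $R=\sum_j(|\zeta_j|+|\eta_j|)$.

*Step 1.* We claim that for each $\delta>0$ there is $K_\delta$ such that

$$
R\le\delta\|w\|^2+K_\delta\qquad\text{on }\mathcal H.\tag{10}
$$

Otherwise there is a sequence of points in $\mathcal H$ with $R=R_n\to\infty$ and $\|w\|^2\le R_n/\delta$. Rescale the solutions through these points to

$$
\big(\zeta/R_n,\ \eta/R_n,\ w/\sqrt{R_n}\big)\big(t/\sqrt{R_n}\big).
$$

The rescaled functions solve (9) with $p_j/R_n$ in place of $p_j$, and their initial values are bounded. A subsequence converges on a fixed disc to a solution of (9) with $p=0$. In the limit, $\zeta_j\eta_j=0$, both sums are constant, and $R=1$ at $t=0$.

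By the symmetry $(\zeta,\eta,w)\mapsto(\eta,\zeta,-w)$, we may assume that some $\zeta_j(0)\ne0$. For every such $j$ we have $\eta_j\equiv0$, and the remaining $\zeta_j$ vanish identically.

For a nonzero $\zeta_j$, equation (9) shows that $c_j=(w_j^2+\zeta_j/M_j)/4$ is constant. A local branch of $y_j=\zeta_j^{-1/2}$ satisfies

$$
\ddot y_j=c_jy_j,\qquad\dot y_j^2-c_jy_j^2=-\frac1{4M_j}.
$$

The first equation extends $y_j$ to an entire function. Its only solutions without zeros are nonzero multiples of $e^{\pm\sqrt{c_j}\,t}$, which violate the second equation. Hence $y_j$ has a zero. At every zero $t_0$, the second equation gives

$$
\zeta_j(t)=y_j(t)^{-2}=-\frac{4M_j}{(t-t_0)^2}+O\big(|t-t_0|^{-1}\big).
$$

Thus each nonzero $\zeta_j$ is meromorphic on $\mathbb C$ and has a pole. All these poles are double and have negative leading coefficients, so they cannot cancel in $\sum_j\zeta_j$. This contradicts constancy of the sum and proves (10).

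*Step 2.* Return to the given solution. The quantity $M_jw_j^2+2p_j\theta_j+\zeta_j+\eta_j$ is conserved for each $j$. Therefore

$$
\|w\|^2\le K_1(1+\|\theta\|+R)
$$

along every continuation. Taking $\delta=1/(2K_1)$ in (10) gives

$$
\|\dot\theta\|^2+R\le K_2(1+\|\theta\|).
$$

Integration along any ray from $t=0$ yields $1+\|\theta(t)\|\le K_3(1+|t|^2)$, with $K_3$ independent of the ray. Hence $\theta$ and $\dot\theta$ stay bounded on bounded segments, and the solution continues along every ray. It is therefore entire.

Each $\zeta_j=\rho_je^{\mathrm i\theta_j}$ is now an entire function with no zeros and growth $O(|t|^2)$. Such a function is constant, and so is $\theta_j$. ∎

*Proof of Proposition 2.* We use the following consequence of Chevalley's semicontinuity theorem [14, Thm. 13.1.3]. For a polynomial map defined on a complex algebraic set, the points that are not isolated in their fibers form an algebraic subset. For complex algebraic sets, isolation in the Zariski and Euclidean topologies is the same.

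In this proof, $\mathcal U$ denotes the undamped machines of the subgrid. Set $\theta_0=0$. For a hidden motion, introduce the time $\sqrt{E_0}\,t$ and put

$$
\varepsilon=1/E_0,\qquad p_j=P^\star_{{\rm ac},j}/E_0,\qquad\rho_j=b_{j0}E_j.
$$

With primes denoting derivatives in the new time,

$$
M_j\theta_j''=p_j-\rho_j\sin\theta_j-\varepsilon\sum_{k\ne0}b_{jk}E_jE_k\sin(\theta_j-\theta_k),\qquad j\in\mathcal U.\tag{11}
$$

By (1) and Definition 1, both functions

$$
\sigma_\pm=\sum_{j\in\mathcal U}\rho_je^{\pm\mathrm i\theta_j}
$$

are constant along the motion.

Now regard (11) as a complex system with state $Y$ and parameter $\Lambda$, where

$$
Y=(e^{\mathrm i\theta_j},\theta_j')_{j\in\mathcal U},\qquad
\Lambda=\big(\varepsilon,\ (p_j)_{j\in\mathcal U},\ (E_k)_{k\ne0},\ (e^{\mathrm i\theta_k})_{k\notin\mathcal U\cup\{0\}}\big).
$$

The value $\varepsilon=0$ is allowed. The vector field and $\sigma_\pm$ are polynomial in these variables and the inverses of the exponentials.

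Let $Z$ be the set of pairs $(Y,\Lambda)$ at which all Lie derivatives of $\sigma_+$ and $\sigma_-$ of positive order vanish. This set is algebraic. By Taylor expansion, it consists exactly of the points whose local solution keeps both $\sigma_\pm$ constant. Let $Z^+$ be the set of points of $Z$ that are not isolated in their fiber under $(Y,\Lambda)\mapsto\Lambda$. By Chevalley's theorem, $Z^+$ is algebraic and hence closed.

An operating point determines a pair $(Y^\star,\Lambda^\star)$ through $\theta=\theta^\star$, $\theta'=0$ and $E=E^\star$. This pair is polynomial in $e^{\pm\mathrm i\theta^\star}$, $E^\star$ and $1/E_0^\star$. Substitute it into a finite set of defining polynomials of $Z^+$, clear the powers of $E_0^\star$, and add the squared moduli. The result is a real polynomial $\Phi$ such that

$$
\Phi=0\quad\Longleftrightarrow\quad(Y^\star,\Lambda^\star)\in Z^+.
$$

*Property 1.* If $\Phi\ne0$, some neighborhood of $(Y^\star,\Lambda^\star)$ is disjoint from $Z^+$. A sufficiently small hidden motion is a continuous curve in this neighborhood that lies in one fiber of $Z$. Each of its points is isolated in that fiber, so the curve is constant.

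*Property 2.* Suppose there are exceptional points with $E_0^\star\to\infty$ and the other magnitudes fixed. Pass to a subsequence along which the angles converge modulo $2\pi$, with limit $\bar\theta$. By (1), $p_j\to\rho_j\sin\bar\theta_j$. The pairs $(Y^\star,\Lambda^\star)$ therefore converge to a pair $(\bar Y,\bar\Lambda)$ with $\varepsilon=0$. Since $Z^+$ is closed, this limit belongs to $Z^+$.

For $\varepsilon=0$, system (11) consists of independent pendula, and Assumption 3 gives $\rho_j>0$ for every $j\in\mathcal U$. By Lemma 1, each point in the fiber of $Z$ over $\bar\Lambda$ satisfies $\theta_j'=0$ and $\rho_j\sin\theta_j=p_j$. These equations leave at most two values for each $e^{\mathrm i\theta_j}$. The fiber is therefore finite, contradicting $(\bar Y,\bar\Lambda)\in Z^+$. ∎
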